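\documentclass[a4paper,11pt]{amsart}
\usepackage{fullpage,amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Vol}{Vol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Z}{\mathbb{Z}}

\title{Layerwise Scan versus Random Updates:\\ Mixing Times and Volume Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
General comparisons between the mixing times of systematic scan and random updates lose a factor $\log\pi_{min}^{-1}$, which is typically linear in the number of variables.
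Guo, Kara and Zhang conjectured that this factor can be dropped for the layerwise scan.
We disprove the conjecture and determine what should replace it.
For any Markov random field of bounded degree, if one of the two samplers mixes in $\tau$ sweeps, then the other loses only the volume of a ball of radius about $\tau$, up to logarithms and the size of the weights.
On $d$-dimensional lattices this gives about $\tau^{d+1}$ sweeps.
For Deep Boltzmann Machines it gives a comparison in which the depth enters only logarithmically.
We construct matching Boltzmann machines over every bounded-degree graph.
In particular, the exponent $d+1$ is optimal in both directions.
\end{abstract}

\maketitle

\section{Introduction}

The Gibbs sampler is the standard inference algorithm for Boltzmann machines, lattice spin systems and other Markov random fields.
It approaches a distribution $\pi$ on $n$ variables by repeatedly redrawing one variable from its conditional distribution.
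Proofs usually treat \emph{random updates}, where the variable is chosen uniformly.
Implementations usually run a \emph{systematic scan} in a fixed order.
For bipartite models the usual order is the layerwise \emph{alternating scan}, which updates one side and then the other.
One would like to know \emph{whether rapid mixing of one sampler guarantees rapid mixing of the other}.

\citet{GKZ} compared the relaxation times of the alternating scan $P_{AS}$ and the random-update sampler $P_{RU}$. They deduced that
\begin{align}\label{eqn:GKZ}
T_{mix}(P_{AS})\le \log\left(\frac{4e^2}{\pi_{min}}\right)\bigl(T_{mix}(P_{RU})+1\bigr),
\end{align}
where the left side counts epochs, the right side counts single updates, and $\pi_{min}$ is the least positive probability.
They conjectured that the logarithm can be removed, and observed that spectral methods cannot remove it.
\citet{GM} raise a similar question for general scans.
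The factor matters because it is typically of order $n$.
Even when random updates mix in $O(\log n)$ sweeps, where a \emph{sweep} is $n$ updates, a bound containing it certifies nothing better than $n$ sweeps for the scan.

\subsection{Main results.}
We show that the factor cannot be removed, but that it can be localized.
Let $\Vol(r)$ be the largest number of variables in a ball of radius $r$ of the interaction graph.
Let $\kappa$ be the per-variable version of $\log\pi_{min}^{-1}$, defined in \eqref{eqn:kappa} below.
For a Boltzmann machine, $\kappa$ is at most one plus the largest total absolute weight at a unit.

\begin{theorem}[{\bf Main Theorem}]\label{thm:main}
Consider any Markov random field on a graph of bounded degree.
Suppose that the random-update sampler, or the alternating scan if the graph is bipartite, mixes in $\tau\ge\log n$ sweeps.
Then the random-update sampler and the systematic scan in every order mix in
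\[
O(\kappa\log(\kappa n))\cdot\tau\cdot\Vol\bigl(O(\tau\log n)\bigr)
\]
sweeps. On a $d$-dimensional lattice they mix in $O(\kappa\log(\kappa n))\cdot\tau^{d+1}$ sweeps.
\end{theorem}

The hypothesis concerns one chain for one distribution.
We assume no monotonicity, translation invariance or correlation decay, and no mixing of conditioned subsystems.
Hard constraints are allowed.
Our contributions are as follows.

\begin{enumerate}
\item In Section~\ref{sec:main} we prove Theorem~\ref{thm:main}.
The main step reverses the usual order of deduction: a total variation mixing bound implies a log-Sobolev inequality (Theorem~\ref{thm:LSI}).
We split the entropy of the output over the random bits used in different regions.
Because non-adjacent updates commute, all updates affected by one region can be postponed to the end of the run.
There they form a stationary trajectory confined to a neighbourhood of that region.

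\item In Section~\ref{sec:tight} we show that the bound has the right form on every graph.
Over any bounded-degree graph we build Boltzmann machines for which one sampler mixes in $O(r)$ sweeps and the other needs $\Omega(r\Vol(r))$.
Either sampler can be the slow one (Theorem~\ref{thm:tight}).
The same construction disproves the conjecture of \citet{GKZ}: inequality \eqref{eqn:GKZ} is tight up to a factor $O(\log\log\pi_{min}^{-1})$ (Theorem~\ref{thm:false}).

\item In Section~\ref{sec:ML} we draw consequences for specific architectures.
The two mixing times are polynomially related for all models over a graph exactly when the graph has polynomial growth.
For Deep Boltzmann Machines of fixed width, the worst-case relation is quadratic, up to logarithms.
\end{enumerate}

\section{Related Work}

The comparison of scan orders is Open Problem~5 of \citet{LPW}.
\citet{RR} and \citet{HDMR} showed that polynomial separations occur.
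After \eqref{eqn:GKZ}, \citet{GM} found the worst-case comparison of spectral gaps for arbitrary scans.
\citet{Kwon} points out that such comparisons also follow from inequalities for products of projections.
For maximum degree $\Delta$, Theorem~1.2 of \citet{BR} implies that a scan needs $O(\Delta^2\tau\log\pi_{min}^{-1})=O(\Delta^2\kappa\tau n)$ sweeps.
To our knowledge this is the best earlier bound in the generality of Theorem~\ref{thm:main}.
We replace its factor $n$ by a local volume, at the price of a logarithm.

Bounds without the factor $n$ are known under further hypotheses.
\citet{PW} compare scans for monotone systems.
\citet{BCCPSV} and \citet{BR} obtain optimal mixing of scans from spectral independence and from approximate tensorization of entropy, respectively.
\citet{FGY} treat a class of positively weighted Restricted Boltzmann Machines.
On lattices, the classical equivalences between rapid mixing, spatial mixing and log-Sobolev inequalities \citep{SZ,DSVW} assume optimal bounds uniformly over regions and boundary conditions.

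Several of our tools are borrowed.
Deriving log-Sobolev inequalities from the driving noise is familiar for diffusions \citep{CHL}.
Lemma~\ref{lem:union} is a form of the quantum union bound \citep{Gao}.
Lemma~\ref{lem:transfer} applies, to square roots of densities, the proof of the detectability lemma by \citet{AAV}; \citet{BR} use the same argument for variances.
The random partition in Lemma~\ref{lem:geometry} is that of \citet{MPVX}.
Our examples follow the principle of \citet{DP} that two similar chains may disagree about taking a shortcut.
The exponent $d+1$ also arises, as a space-time volume, in nucleation and growth \citep{SS}.

\section{Preliminaries on Markov Chains}

Let $G=(V,E)$ be a graph with $n\ge3$ vertices and degrees at most $\Delta$, where $\Delta\ge1$ is an integer. Let $S$ be a finite set.
A \emph{Markov random field} on $G$ is a distribution $\pi$ on $S^V$ proportional to a product of nonnegative factors, each depending on a clique of $G$.
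Its support is $\Omega$.
Let $\kappa\ge1$ be the least number such that
\begin{align}\label{eqn:kappa}
\pi(\sigma\mid\sigma_{V\setminus B})\ge e^{-\kappa|B|}\qquad\text{for all }\sigma\in\Omega,\ B\subseteq V.
\end{align}
Thus $\log\pi_{min}^{-1}\le\kappa n$.
A \emph{Boltzmann machine} has $S=\{0,1\}$ and
\[
\pi(\sigma)\propto\exp\Bigl(\sum_{xy\in E}W_{xy}\sigma(x)\sigma(y)+\sum_{x\in V}W_x\sigma(x)\Bigr).
\]
It is \emph{restricted} if $G$ is bipartite.
If $|W_x|+\sum_y|W_{xy}|\le W$ for all $x$, then every single-variable conditional probability is at least $1/(1+e^W)$, so $\kappa\le W+1$.

Let $T_x$ be the transition matrix that redraws the variable $x$ from its conditional distribution.
It is an orthogonal projection in $L_2(\pi)$.
All norms, inner products and adjoints refer to this space.
A \emph{Gibbs sampler} is either the lazy random-update sampler
\[
P_{RU}=\frac I2+\frac1{2n}\sum_{x\in V}T_x,
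\]
or a systematic scan $T_{x_1}\cdots T_{x_n}$ for some ordering of $V$.
One step of a scan is an \emph{epoch}.
If $G$ is bipartite, $P_{AS}$ is the scan that lists one side first.
We assume that $\Omega$ is connected by single-variable changes, so that all Gibbs samplers are ergodic.

The mixing time $T_{mix}(P)$ is the least $t$ with $\max_\sigma\|P^t(\sigma,\cdot)-\pi\|_{TV}\le\frac1{2e}$.
To measure all samplers in sweeps, we put
\[
\tau(P_{RU}):=\bigl\lceil T_{mix}(P_{RU})/n+\log n\bigr\rceil,\qquad
\tau(P):=\bigl\lceil T_{mix}(P)+\log n\bigr\rceil\quad\text{for a scan }P.
\]
The \emph{speed} $c(P)$ of a scan is the largest number of vertices on a path of $G$ that is increasing in the scan order.
Thus $c(P_{AS})\le2$.
We set $c(P_{RU}):=30\Delta$.

\subsection{Entropy and the Log-Sobolev Constant}

For a bounded random variable $F\ge0$, let $\Ent(F)=\E[F\log F]-\E F\log\E F$.
Conditional entropy $\Ent(F\mid\cF)$ is defined using conditional expectations.
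Functions on $\Omega$ are regarded as random variables under $\pi$.
Put
\[
\cE_x(g):=\|g-T_xg\|^2=\frac12\sum_{\sigma,\zeta}\pi(\sigma)T_x(\sigma,\zeta)\bigl(g(\sigma)-g(\zeta)\bigr)^2 .
\]
The \emph{log-Sobolev constant} $C_{LS}$ is the least number such that $\Ent(g^2)\le C_{LS}\sum_x\cE_x(g)$ for all $g$.
We use four standard facts.

\begin{itemize}
\item[(F1)] If $F$ is a function of independent random elements $\xi_1,\dots,\xi_m$, then
$\Ent(F)\le\sum_i\E\Ent(F\mid(\xi_j)_{j\ne i})$ \citep[Chapter~4]{BLM}.

\item[(F2)] For a transition matrix $K$, let $\delta(K)=\max_{\sigma,\zeta}\|K(\sigma,\cdot)-K(\zeta,\cdot)\|_{TV}$.
Applying $K$ to two distributions multiplies their relative entropy by at most $\delta(K)$ \citep{Cohen}.
In particular, if $\pi K=\pi$, then $\Ent(Kf)\le\delta(K^*)\Ent(f)$.

\item[(F3)] Rothaus' lemma: $\Ent((F+a)^2)\le\Ent(F^2)+2\E F^2$ for bounded real $F$ and every constant $a$ \citep[Lemma~5.1.4]{BGL}.

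\item[(F4)] Relative entropy dominates squared Hellinger distance. Hence, for a density $f$,
\[
\Ent(f)-\Ent(T_xf)=\E_\pi\Bigl[f\log\frac f{T_xf}\Bigr]\ge\bigl\|\sqrt f-\sqrt{T_xf}\bigr\|^2\ge\cE_x(\sqrt f).
\]
The last step holds because $\sqrt{T_xf}$ is in the range of $T_x$.
\end{itemize}

\section{Comparing Mixing Times}\label{sec:main}

\begin{definition}
The graph $G$ is \emph{laid out on a graph $H$ with width $w$} if some map from $V$ to the vertices of $H$ is at most $w$-to-one and sends adjacent variables to equal or adjacent vertices.
\end{definition}

In $\Z^d$ we call two points adjacent if their $\ell^\infty$ distance is one.
Every finite-range model on a finite region of $\Z^d$ is then laid out on $\Z^d$ with constant width, by rescaling.
So is every such model on a torus, by folding.
Here is the formal version of the main theorem.

{\renewcommand{\thetheorem}{\ref{thm:main}}
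\begin{theorem}
Let $P$ and $Q$ be any two Gibbs samplers for a Markov random field, and let $r=c(P)\tau(P)$.
Then, with a universal constant $C$,
\[
\tau(Q)\le C\Delta^2\kappa\log(\kappa n)\cdot\tau(P)\cdot\Vol(7r\log n).
\]
The last factor may be replaced by $\Vol(r)^2$.
If $G$ is laid out on $\Z^d$ with width $w$, it may be replaced by $w(9r)^d$.
The factor $\Delta^2$ may be omitted if $Q=P_{RU}$.
\end{theorem}
\addtocounter{theorem}{-1}}

The geometry enters through a single quantity.
Let $A^r$ be the set of vertices within distance $r$ of $A\subseteq V$, and define
\[
U(r):=\inf_{\cA}\ \max_{x\in V}\ \E\sum_{A\in\cA:\ x\in A^r}|A^r|,
\]
where the infimum is over random partitions $\cA$ of $V$. Note that $U(r)\ge1$.

\begin{lemma}\label{lem:geometry}
For every integer $r\ge1$ we have $U(r)\le\Vol(r)^2$ and $U(r)\le4\Vol(7r\log n)$.
If $G$ is laid out on $\Z^d$ with width $w$, then $U(r)\le w(9r)^d$.
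\end{lemma}
\begin{proof}
The partition into singletons gives the first bound.
For the last bound, take the preimages of a tiling by cubes of side $r$.
Then $|A^r|\le w(3r)^d$, and each $x$ lies in at most $3^d$ of the sets $A^r$.

For the second bound, give the vertices $z$ independent exponential variables $\eta_z$ of mean $2r$.
The \emph{score} of $z$ at $y$ is $\eta_z-\mathrm{dist}(y,z)$.
Let $A_z$ be the set of $y$ at which $z$ has the best score.
If $x\in A_z^r$, then the score of $z$ at $x$ is within $2r$ of the best.
Condition on all the variables except $\eta_z$, and use $\Pr(\eta_z\ge s-2r)\le e\Pr(\eta_z\ge s)$. This gives
\[
\Pr(x\in A_z^r)\le e\Pr(x\in A_z).
\]
Hence $x$ lies in at most $e$ of the sets $A_z^r$ in expectation.

The best score at any vertex is nonnegative, so $A_z^r$ lies within distance $\eta_z+r$ of $z$.
With probability at least $1-n^{-2}$, every $\eta_z$ is at most $6r\log n$.
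The sum in the definition of $U(r)$ never exceeds $n^2$.
Therefore $U(r)\le e\Vol(7r\log n)+1$.
\end{proof}

The core of the argument is the following statement.

\begin{theorem}\label{thm:LSI}
For every Gibbs sampler $P$,
\[
C_{LS}\le440\,\kappa\,\tau(P)\,U\bigl(c(P)\tau(P)\bigr).
\]
\end{theorem}

We need two short lemmas.
The first bounds how far a function moves along a stationary trajectory.

\begin{lemma}\label{lem:union}
Let $Z\sim\pi$, and obtain $Y$ from $Z$ by redrawing a fixed sequence of variables $x_1,\dots,x_N$, with repetitions allowed.
Then $\E(g(Y)-g(Z))^2\le4\sum_j\cE_{x_j}(g)$.
\end{lemma}
\begin{proof}
Write $L_j=I-T_{x_j}$ and $\Sigma=\sum_j\|L_jg\|^2$.
Let $h_j=g-T_{x_j}\cdots T_{x_1}g$, with $h_0=0$.
The decomposition $h_j=L_jg+T_{x_j}h_{j-1}$ is orthogonal, so
\[
\|h_j\|^2-\|h_{j-1}\|^2=\|L_jg\|^2-\|L_jh_{j-1}\|^2 .
\]
Summing gives $\sum_j\|L_jh_{j-1}\|^2\le\Sigma$.
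Also $h_j-h_{j-1}=L_jg-L_jh_{j-1}$. By Cauchy--Schwarz,
\[
\langle g,h_N\rangle=\Sigma-\sum_j\langle L_jg,L_jh_{j-1}\rangle\le2\Sigma .
\]
By stationarity, $\E(g(Y)-g(Z))^2=2\langle g,h_N\rangle$.
\end{proof}

The second says that an exponentially large pointwise bound costs only its logarithm.

\begin{lemma}\label{lem:truncate}
Let $a$ and $D$ be constants with $|F-a|\le D$ almost surely. For every $s\ge0$,
\[
\Ent(F^2)\le(2+s)\,\E(F-a)^2+e^{-s}D^2 .
\]
\end{lemma}
\begin{proof}
We may assume that $v=\E(F-a)^2$ is positive. Then
\[
\Ent((F-a)^2)\le v\log\frac{D^2}v=sv+v\log\frac{e^{-s}D^2}v\le sv+e^{-s}D^2 .
\]
Now apply (F3).
\end{proof}

We next describe a run of a sampler in terms of independent noise.
A \emph{schedule} gives each variable $x$ a finite, possibly random, set of $N_x$ update times.
These sets are independent for different variables, and all times are distinct almost surely.
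Each update carries an independent uniform \emph{mark} $u\in(0,1)$.
It sets its variable to the $u$-quantile of the conditional distribution, for a fixed ordering of $S$.
An update reads only the neighbours of its variable.
Hence updates at distinct non-adjacent variables commute as maps on $\Omega$.

Let $\xi_x$ denote the times and marks at $x$.
Let $X\sim\pi$ be independent of $\xi$, and let $Y$ be the result of applying all updates to $X$ in chronological order.
Then $Y\sim\pi$, even conditionally on the times.
The \emph{kernel} $K$ of the schedule is given by $Kf(X)=\E[f(Y)\mid X]$.

Fix a nonempty set $A\subseteq V$.
Recursively, call an update \emph{affected} if
\begin{itemize}
\item its variable is in $A$ or adjacent to $A$, or
\item there is an earlier affected update at the same or an adjacent variable.
\end{itemize}
Let $B_A$ consist of $A$ and all variables that have an affected update.
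Let $\cF_A$ be the $\sigma$-field generated by $X$ and $(\xi_x)_{x\notin A}$.
Every update next to $A$ is affected regardless of what happens inside $A$.
So the set of unaffected updates and the set $B_A$ depend only on the times outside $A$.

\begin{lemma}\label{lem:block}
For every function $g$ on $\Omega$,
\[
\E\Ent\bigl(g(Y)^2\mid\cF_A\bigr)\le20\kappa\ \E\Bigl[\,|B_A|\sum_{x\in B_A}(N_x+1)\,\cE_x(g)\Bigr].
\]
\end{lemma}
\begin{proof}
Write $B=B_A$.
If an affected update precedes an unaffected one, their variables are distinct and non-adjacent, so the two updates commute.
We may therefore perform all unaffected updates first and all affected updates afterwards, each group chronologically, without changing $Y$.
Let $Z$ be the configuration between the two groups. It has three properties.
\begin{enumerate}
\item[(a)] $Z$ and $B$ are $\cF_A$-measurable.
\item[(b)] $Y$ is joined to $Z$ in $\Omega$ by single-variable changes inside $B$.
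\item[(c)] Given all update times, $Z\sim\pi$, and $Y$ is obtained from $Z$ by a fixed sequence of updates in $B$ whose marks are independent of $Z$.
\end{enumerate}

Let $\mu$ be $\pi$ conditioned to agree with $Z$ outside $B$, and put
\[
\Gamma:=\frac12\sum_{x\in B}\sum_{\sigma,\zeta}\mu(\sigma)T_x(\sigma,\zeta)\bigl(g(\sigma)-g(\zeta)\bigr)^2 .
\]
By (a), $\Gamma$ is $\cF_A$-measurable.
By \eqref{eqn:kappa}, the support of $\mu$ has at most $e^{\kappa|B|}$ points.
Also by \eqref{eqn:kappa}, each unordered pair of these points differing at one variable has weight at least $e^{-2\kappa|B|}$ in $\Gamma$.
By (b), a self-avoiding path of such pairs joins $Z$ to $Y$.
Cauchy--Schwarz along this path gives
\[
(g(Y)-g(Z))^2\le e^{3\kappa|B|}\,\Gamma .
\]
Apply Lemma~\ref{lem:truncate} conditionally on $\cF_A$, with $a=g(Z)$ and $s=3\kappa|B|$. Since $2+s\le5\kappa|B|$, taking expectations yields
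\[
\E\Ent\bigl(g(Y)^2\mid\cF_A\bigr)\le\E\Bigl[5\kappa|B|\,(g(Y)-g(Z))^2+\Gamma\Bigr].
\]
On the right side, condition on all update times. They determine $B$.
By (c), the conditional mean of $\Gamma$ is $\sum_{x\in B}\cE_x(g)$.
By (c) and Lemma~\ref{lem:union}, the conditional mean of $(g(Y)-g(Z))^2$ is at most $4\sum_{x\in B}N_x\cE_x(g)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LSI}]
Take any schedule with $\delta(K^*)\le1/2$ and any partition $\cA$ of $V$.
Use the chain rule for entropy, then (F2), and then (F1) conditionally on $X$:
\begin{align*}
\Ent(g^2)&=\Ent\bigl(K(g^2)\bigr)+\E\Ent\bigl(g(Y)^2\mid X\bigr)\\
&\le\frac12\Ent(g^2)+\sum_{A\in\cA}\E\Ent\bigl(g(Y)^2\mid\cF_A\bigr).
\end{align*}
By Lemma~\ref{lem:block},
\begin{align}\label{eqn:weights}
\Ent(g^2)\le40\kappa\sum_{x\in V}\omega_x\,\cE_x(g),\qquad
\omega_x:=\E\Bigl[(N_x+1)\sum_{A\in\cA:\ x\in B_A}|B_A|\Bigr].
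\end{align}
By averaging, \eqref{eqn:weights} also holds for a random partition independent of the schedule.

A \emph{trail} is a chronological sequence of updates in which consecutive variables are adjacent.
Let $R$ be the largest number of updates in a trail.
Trace an affected update outside $A$ backwards until a neighbour of $A$ is reached, and discard consecutive repetitions of a variable.
The result is a trail, so $B_A\subseteq A^R$.
Write $\tau=\tau(P)$ and $r=c(P)\tau$.

Suppose that $P$ is a scan.
Take the deterministic schedule of $\tau$ epochs in the reverse order.
Then $K^*=P^\tau$, so $\delta(K^*)\le1/e$.
A trail has at most $c(P)$ updates in each epoch, so $R\le r$.
Since $N_x=\tau$, optimizing the partition in \eqref{eqn:weights} gives $C_{LS}\le40\kappa(\tau+1)U(r)$.

Suppose that $P=P_{RU}$.
Update each variable at the points of a rate-one Poisson process on $[0,4\tau]$.
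Then $K=K^*=\E[P_{RU}^N]$, where $N$ is Poisson with mean $8n\tau$.
By Chebyshev's inequality,
\[
\delta(K)\le\frac1e+\Pr(N<n\tau)\le\frac1e+\frac8{49n\tau}\le\frac12 .
\]
Here $r=30\Delta\tau\ge30\log n$. Counting trails with $r+1$ updates, and using $4e^2<30$, we get
\[
\Pr(R>r)\le n\Delta^r\frac{(4\tau)^{r+1}}{(r+1)!}\le n\Bigl(\frac{4e\Delta\tau}{r+1}\Bigr)^{r+1}\le ne^{-r}\le n^{-4}.
\]
The sum in $\omega_x$ is at most $n^2$, and $\E(N_x+1)^2\le(4\tau+2)^2$.
By Cauchy--Schwarz, the event $R>r$ contributes at most $4\tau+2$ to $\omega_x$.
Outside this event $B_A\subseteq A^r$.
Optimizing the partition gives
\[
C_{LS}\le40\kappa\bigl((4\tau+1)U(r)+4\tau+2\bigr)\le440\,\kappa\tau U(r).\qedhere
\]
\end{proof}

It remains to pass from the log-Sobolev inequality back to mixing times.

\begin{lemma}\label{lem:transfer}
For every density $f$ and every scan $Q$,
\[
\Ent(Q^*f)\le\Bigl(1-\frac1{1+\Delta^2C_{LS}}\Bigr)\Ent(f),\qquad
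\Ent(P_{RU}f)\le\Bigl(1-\frac1{1+2nC_{LS}}\Bigr)\Ent(f).
\]
\end{lemma}
\begin{proof}
By convexity of $\Ent$ and (F4), $\Ent(P_{RU}f)\le\Ent(f)-\frac1{2n}\sum_x\cE_x(\sqrt f)$.
This implies the second claim.

Let $Q=T_{x_1}\cdots T_{x_n}$.
Put $f_0=f$ and $f_j=T_{x_j}f_{j-1}$, so that $f_n=Q^*f$.
Let $\epsilon_j=\Ent(f_{j-1})-\Ent(f_j)$.
Fix $i$, and let $\alpha_j=\cE_{x_i}(\sqrt{f_j})^{1/2}$. Then $\alpha_i=0$.

Let $j>i$.
If $x_j$ is adjacent to $x_i$, the triangle inequality and (F4) give $\alpha_j\le\alpha_{j-1}+\sqrt{\epsilon_j}$.
Otherwise $x_i$ and $x_j$ are independent given the remaining variables.
Fix those variables.
For each value $a$ of $x_i$, the number $\sqrt{f_j(a)}$ is the $L_2$ norm of $\sqrt{f_{j-1}(a,\cdot)}$ under the conditional law of $x_j$, and this law does not depend on $a$.
The reverse triangle inequality gives
\[
\Bigl(\sqrt{f_j(a)}-\sqrt{f_j(a')}\Bigr)^2\le\E_{x_j}\Bigl(\sqrt{f_{j-1}(a,\cdot)}-\sqrt{f_{j-1}(a',\cdot)}\Bigr)^2 .
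\]
Averaging shows that $\alpha_j\le\alpha_{j-1}$ in this case.

Consequently $\cE_{x_i}(\sqrt{f_n})\le\Delta\sum_{j:\,x_j\sim x_i}\epsilon_j$.
Summing over $i$,
\[
\Ent(f_n)\le C_{LS}\sum_x\cE_x(\sqrt{f_n})\le\Delta^2C_{LS}\bigl(\Ent(f)-\Ent(f_n)\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Under a sampler $Q$, densities evolve by $f\mapsto Q^*f$.
The density of a point mass has entropy at most $\kappa n$.
By Pinsker's inequality, the chain has mixed once the entropy is at most $1/(2e^2)$.
By Lemma~\ref{lem:transfer}, this takes at most $\lceil(1+\Delta^2C_{LS})\log(2e^2\kappa n)\rceil$ epochs of a scan, or $\lceil(1+2nC_{LS})\log(2e^2\kappa n)\rceil$ steps of $P_{RU}$.
Now insert Theorem~\ref{thm:LSI} and Lemma~\ref{lem:geometry}.
\end{proof}

\section{Tight Examples}\label{sec:tight}

The product of time and volume in Theorem~\ref{thm:main} is attained over every graph, and in both directions.

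\begin{theorem}\label{thm:tight}
Let $H$ be a graph of maximum degree $\Delta_0$, and let $r\ge2$ be an integer.
Suppose that $H$ has a ball of radius $r$ with $M\ge r$ vertices.
Then there are two Restricted Boltzmann Machines laid out on $H$ with the following properties.
\begin{enumerate}
\item The first has width $O(1)$ and $\kappa=O(\log M)$, with $\tau(P_{RU})=O(r)$ and $\tau(P_{AS})=\Omega(rM)$.
\item The second has width $O(\log M)$ and $\kappa=O(\log^2M)$, with $\tau(P_{AS})=O(r)$ and $\tau(P_{RU})=\Omega(rM)$.
\end{enumerate}
Both occupy only the ball. The implied constants depend only on $\Delta_0$.
\end{theorem}

For $H=\Z^d$ the slow sampler needs $\Omega(r^{d+1})$ sweeps, while Theorem~\ref{thm:main} gives $r^{d+1}\log^{O(1)}r$.
So the exponent $d+1$ is optimal.

In both machines a signal tours the ball and waits about $r$ sweeps at each stop.
At every stop, a test examines the order in which the updates arrive.
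If it recognizes the favoured sampler, it raises an alarm, which floods the ball in $O(r)$ sweeps.
The other sampler has to complete the tour.

\begin{example}\label{exm:machine}
Fix integers $m\ge2$ and $h,k\ge1$, and $\ell\in\{1,3\}$.
Let $J$ be a connected graph on $\{1,\dots,m\}$, of diameter $D$, whose edges join indices of opposite parity.
The machine has $m$ \emph{stages}.
Stage $i$ has a gate $s_i$, a latch $a_i$, a detector $y_i$ and an alarm $z_i$.
It also has the following \emph{copy} units for each $j\le k$:
\begin{itemize}
\item a unit $u_{ij}$ attached to $a_i$;
\item if $i<m$, a path of $\ell$ units hanging from $a_i$, the last of which is $v_{ij}$.
\end{itemize}
The \emph{parent} of a copy unit is its neighbour towards $a_i$ along these attachments.
The \emph{test} of stage $i$ holds if all $u_{ij}$ equal $1$ and all $v_{ij}$ equal $0$. For $i=m$ the second condition is vacuous.

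The weights and biases below are given in units of a parameter $\beta\ge\max\{1,\log h\}$.
\begin{center}
\begin{tabular}{ll@{\qquad\qquad}ll}
\toprule
edge & weight & unit & bias\\
\midrule
$z_iy_i$, and $z_iz_{i'}$ for $ii'\in J$ & $16k+2$ & $z_i$ & $-16k-1$\\
$a_is_i$ and $a_iz_i$ & $16k$ & $a_i$ & $-16k+1$\\
$a_iu_{ij}$ & $6$ & $u_{ij}$ & $-5$\\
$y_iu_{ij}$, and $s_iu_{i-1,1}$ for $i>1$ & $2$ & $y_i$ & $-2k+1$\\
$y_iv_{ij}$ & $-2$ & $s_i$ for $i>1$ & $-2-\beta^{-1}\log h$\\
 & & $s_1$ & $-\beta^{-1}\log h$\\
\bottomrule
\end{tabular}
\end{center}
If $\ell=1$, the edge $a_iv_{ij}$ has weight $4$ and $v_{ij}$ has bias $-1$.
If $\ell=3$, the path from $a_i$ to $v_{ij}$ has successive weights $8,6,4$ and biases $-7,-5,-1$.

The machine is bipartite.
For odd $i$, put $a_i$, $y_i$ and the middle units of the three-unit paths on one side, and the rest of the stage on the other.
For even $i$, swap the sides.
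\end{example}

An updated unit takes the value $1$ with probability $1/(1+e^{-\phi})$.
Here $\phi$ is its bias plus the total weight to its neighbours of value $1$.
Consider the following \emph{ideal} update rules, with the convention $u_{0,1}=1$:
\begin{gather*}
a_i\gets s_i\vee z_i,\qquad \text{copy unit}\gets\text{its parent},\qquad
y_i\gets z_i\vee(\text{test of stage }i),\\
z_i\gets y_i\vee\bigvee_{i':\,ii'\in J}z_{i'},\qquad
s_i\gets\begin{cases}1&\text{if }a_i=1,\\ \text{Bernoulli}\bigl(\frac1{h+1}\bigr)&\text{if }a_i=0,\ u_{i-1,1}=1,\\ 0&\text{otherwise.}\end{cases}
\end{gather*}
In the Bernoulli case $\phi=-\log h$, so the rule is exact.
In every other case, the table shows that $\phi\ge\beta$ when the rule gives $1$, and $\phi\le-\beta$ when it gives $0$.
For $a_i$, this uses that its copy units contribute between $0$ and $14k\beta$.
So each true update can be coupled to the ideal one with error probability at most $e^{-\beta}$.

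The ideal dynamics does not depend on $\beta$.
Every run considered below has at most $C_0nmh$ updates, for a universal constant $C_0\ge1$.
We take $\beta=\log(100C_0nmh)$.
Then a true run agrees with the ideal run with probability at least $0.99$.

When convenient, we run $P_{RU}$ in continuous time, with a rate-one Poisson clock at each unit.
An expected hitting time $t$ then corresponds to $2nt$ expected steps.
We say that the alarm is \emph{raised} when $y_i=z_i=1$ for some $i$.
For a run started at the all-zero state, a \emph{shortcut} is the event that the first detector to take the value $1$ belongs to a stage $i<m$.

\begin{lemma}\label{lem:separation}
Let $\{P,Q\}=\{P_{RU},P_{AS}\}$, and let $k=O(\log m)$. Suppose that, in the ideal dynamics,
\begin{itemize}
\item $P$ raises the alarm within $O(h)$ expected sweeps from every state, and
\item under $Q$, a shortcut has probability at most $1/4$.
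\end{itemize}
Then $P$ mixes in $O(h+D+\log n)$ sweeps, and $Q$ needs at least $\lfloor mh/8\rfloor$ sweeps.
\end{lemma}
\begin{proof}
Once $y_i=z_i=1$, these two units keep the value $1$ forever in the ideal dynamics.
Every unit is joined to $z_i$ by a path of at most $D+4$ edges that follows alarms and then leads to a detector, or through a latch to a gate or a copy unit.
Along this path, once a unit is permanently $1$, its successor is permanently $1$ from its next update.
So the all-one state $\mathbf1$, which is absorbing, is reached after $O(D)$ further epochs of $P_{AS}$.
With Poisson clocks, the time is at most a maximum of $n$ sums, each of at most $D+4$ independent unit exponentials.
Its mean is $O(D+\log n)$.

By Markov's inequality and the coupling, the true chain $P$ is at $\mathbf1$ with probability at least $0.98$ at some fixed time of $O(h+D+\log n)$ sweeps, from every start.
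Starting from $\pi$ shows that $\pi(\mathbf1)\ge0.98$.
Hence $P$ has mixed by that time.

Now run the ideal version of $Q$ from the all-zero state, and stop it when a detector first takes the value $1$.
Until then all alarms are $0$.
So $s_i$ can first take the value $1$ only through a Bernoulli trial, and for $i>1$ only after $s_{i-1}$, $a_{i-1}$ and $u_{i-1,1}$ have done so in turn.
Let $N$ count the gates that have ever been $1$.
In half an epoch of $P_{AS}$, the count $N$ grows by at most one, with probability at most $1/h$.
In a step of $P_{RU}$, it grows with probability at most $1/(nh)$.
After $t=\lfloor mh/8\rfloor$ sweeps we therefore have $\E N\le m/4$, and so $\Pr(N=m)\le1/4$.

The test of stage $m$ cannot hold unless $N=m$.
So with probability at least $1/2$, no detector has taken the value $1$ by time $t$.
The true chain is thus at $\mathbf1$ with probability at most $0.51$.
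Its distance from $\pi$ is at least $0.47>\frac1{2e}$.
\end{proof}

\begin{lemma}\label{lem:tests}
The hypotheses of Lemma~\ref{lem:separation} hold
\begin{enumerate}
\item with $P=P_{RU}$, if $k=\ell=1$;
\item with $P=P_{AS}$, if $k=\lceil8\log(4m)\rceil$ and $\ell=3$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a given state, let the \emph{front} be the least $i$ with $a_i=0$, or $m$ if there is none.

(1) For $i<m$, the units $u_{i1}$ and $v_{i1}$ have the same parent and lie on the side opposite to $y_i$.
Under $P_{AS}$ from the all-zero state, they are equal whenever $y_i$ is updated.
So there is no shortcut.

For $P_{RU}$, take any state and let $i$ be its front.
With probability bounded below by a universal constant, the only updates in stages $i-1$ and $i$ during one unit of time are
\begin{align}\label{eqn:sequence}
u_{i-1,1},\quad v_{i1},\quad s_i,\quad a_i,\quad u_{i1},\quad y_i,\quad z_i,
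\end{align}
in this order, omitting units that do not exist.
The first two updates give $u_{i-1,1}=1$ and $v_{i1}=0$.
The third gives $s_i=1$ with probability at least $1/(h+1)$.
In that case the last four all give $1$.
So each unit of time raises the alarm with probability $\Omega(1/h)$, whatever the current state.

(2) Under $P_{AS}$, once an update sets $a_i=1$, the next update of $s_i$ gives $1$, and both units stay $1$.
Start anywhere, and let $i$ be the front after three epochs.
If $i>1$ then $a_{i-1}$ stays $1$, so $u_{i-1,1}=1$ from the end of the fourth epoch.
Hence $a_i$ is permanently $1$ after $O(h)$ expected epochs.
If $i=m$, the alarm is raised $O(1)$ epochs later.

If $i<m$, the first three updates of $a_i$ all gave $0$.
So all copy units of stage $i$ are $0$ after three epochs, and they remain $0$ until $a_i$ becomes $1$.
In the half-epoch after that change, all $u_{ij}$ become $1$ while all $v_{ij}$ remain $0$.
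The next two half-epochs set $y_i=1$ and $z_i=1$.

Now run $P_{RU}$ from the all-zero state until a detector first takes the value $1$.
A latch $a_i$ becomes $1$ only when $s_i=1$, and then both stay $1$.
At that moment all copy units of the stage are $0$.
For $i<m$, the test can hold later only if, for every $j$, the unit $u_{ij}$ is updated before the value $1$ travels the three steps to $v_{ij}$.
These $k$ races use disjoint clocks, and $u_{ij}$ wins each with probability $1-2^{-3}$.
So a shortcut has probability at most $m(7/8)^k\le1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Take a breadth-first spanning tree of the ball, and let $p_1,\dots,p_m$ be the depth-first walk around it.
Here $m=2M-1$, and each vertex is visited at most $\Delta_0+1$ times.
Place stage $i$ at $p_i$.
Join $i$ and $i'$ in $J$ whenever $p_i$ and $p_{i'}$ are adjacent in the tree.
Such indices have opposite parity, because the tree is bipartite.
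The graph $J$ has bounded degree and diameter at most $2r$.

Take $h=r$.
The machine is laid out on $H$ with width $O(k)$, and $\kappa=O(k\beta)=O(k\log M)$.
Since $\log n=O(\log M)=O(r)$, Lemmas~\ref{lem:separation} and~\ref{lem:tests} give both claims.
\end{proof}

The conjecture of \citet{GKZ} compares epochs with single updates, which gives the scan an allowance of a factor $n$.
Merging units removes this allowance.

\begin{theorem}\label{thm:false}
For every even $m$ there is a Markov random field with pairwise factors on a bipartite graph with $12$ vertices such that
\[
T_{mix}(P_{RU})=O(1),\qquad T_{mix}(P_{AS})\ge\lfloor m/8\rfloor,\qquad\log\pi_{min}^{-1}=O(m\log m).
\]
\end{theorem}
\begin{proof}
In Example~\ref{exm:machine} take $h=k=\ell=1$.
Let $J$ join $1$ to all even indices and $2$ to all odd indices, so that $D\le3$.
There are $O(m)$ weights and biases, each of size $O(\log m)$.
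This gives the bound on $\pi_{min}$.

Group the units by their type, one of $s,a,u,v,y,z$, and by the parity of their stage.
Regard each of the twelve groups as one variable with values in $\{0,1\}^{m/2}$.
Each group lies within one side, so redrawing it amounts to updating each of its units.
The alternating scan is therefore unchanged, and Lemmas~\ref{lem:separation} and~\ref{lem:tests} give the lower bound.

In the ideal dynamics, from any state, redraw the groups that contain the units in \eqref{eqn:sequence}, in that order.
As before, this raises the alarm with probability at least $1/2$.
A further $O(1)$ epochs then lead to $\mathbf1$.
Random updates on twelve variables follow this bounded sequence with probability bounded below.
So they reach $\mathbf1$ in $O(1)$ expected steps from every state.
As in Lemma~\ref{lem:separation}, it follows that $T_{mix}(P_{RU})=O(1)$.
\end{proof}

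\section{Consequences for Models in Machine Learning}\label{sec:ML}

\subsection{Markov Random Fields}

Suppose that balls in $G$ grow polynomially and that $\kappa$ is polylogarithmic in $n$.
Examples include finite-range image models and lattice spin glasses with polylogarithmic weights, and uniform colourings of lattice regions.
By Theorem~\ref{thm:main}, if random updates mix in polylogarithmically many sweeps, then so does every scan.
The converse holds for every scan of bounded speed.
This covers the alternating scan, and more generally any scan that updates a bounded number of independent sets in turn.

Polynomial growth is exactly the condition for a polynomial comparison.

\begin{corollary}
Let $H$ be an infinite connected graph of bounded degree. The following are equivalent.
\begin{enumerate}
\item The largest size of a ball of radius $r$ in $H$ is bounded by a polynomial in $r$.
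\item For every $w$ there is a polynomial $p$ such that $\tau(P_{AS})\le p(\kappa+\tau(P_{RU}))$ for all Markov random fields on bipartite graphs laid out on $H$ with width $w$.
\end{enumerate}
\end{corollary}
\begin{proof}
A ball in $G$ has at most $w$ times as many vertices as the corresponding ball in $H$, and $\log n\le\tau(P_{RU})$.
So (1) implies (2) by Theorem~\ref{thm:main}.
Conversely, every ball of radius $r$ in $H$ has $M\ge r$ vertices.
The first machine of Theorem~\ref{thm:tight} has $\kappa+\tau(P_{RU})=O(r)$ and $\tau(P_{AS})=\Omega(rM)$.
So (2) bounds $M$ by a polynomial in $r$.
\end{proof}

\subsection{Deep Boltzmann Machines}

A Deep Boltzmann Machine has its units arranged in layers, with edges only between consecutive layers.
If each layer has at most $w$ units, it is laid out on $\Z$ with width $w$, and we may take $\Delta=2w$.
Theorem~\ref{thm:main} then gives the following.

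\begin{corollary}
For every Deep Boltzmann Machine with at most $w$ units per layer,
\[
\tau(P_{AS})=O\bigl(w^4\kappa\log(\kappa n)\bigr)\,\tau(P_{RU})^2,\qquad
\tau(P_{RU})=O\bigl(w\kappa\log(\kappa n)\bigr)\,\tau(P_{AS})^2 .
\]
\end{corollary}

The depth enters only through $\log n$.
In contrast, the slowdown allowed by \eqref{eqn:GKZ} is quadratic in the depth.

The exponent $2$ cannot be lowered.
Take $H=\Z$ in Theorem~\ref{thm:tight}.
Let layer $2j$ consist of the units of the first side at positions $2j$ and $2j+1$.
Let layer $2j+1$ consist of the units of the second side at positions $2j+1$ and $2j+2$.
Every edge joins consecutive layers, so both examples are Deep Boltzmann Machines.

\section{Concluding Remarks}

In the worst case, changing between layerwise scan and random updates multiplies the mixing time by about the volume that information can reach within that time.
Our upper and lower bounds agree up to logarithmic factors, which on general graphs also appear in the radius.
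Two questions remain open.
The weights in Theorem~\ref{thm:tight} are polylogarithmic, and we do not know whether the exponent $d+1$ is attained with bounded weights.
Theorem~\ref{thm:false} uses large alphabets, and we have not decided whether $T_{mix}(P_{AS})=O(T_{mix}(P_{RU}))$ can fail for Boolean variables.

\end{document}
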